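\documentclass[a4paper,draftcls,11pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\newcommand{\es}{\varepsilon_s}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Optimality of the Rate $\log(1+\es)$ at High Energy in the Discrete-Time Poisson Channel with Fixed Linear Optics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
The discrete-time Poisson channel is studied when the photon counters are preceded by a non-adaptive network of beam splitters, phase shifters and local oscillators, acting jointly on any number of modes. When the average energy per mode $\es$ exceeds an absolute constant, which is not computed, the capacity optimized over all such networks is shown to be exactly $\log(1+\es)$, the rate of heterodyne detection. Without local oscillators, the optimized capacity at high energy is smaller by a term of exact order $(\log\es)/\es$. It is thus about twice the capacity with one counter per mode.
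\end{abstract}

\section{Introduction}

Let a transmitter send laser light in $n$ modes, with complex amplitudes $x\in\CC^n$. The receiver passes the light through a lossless linear network, adds a local oscillator at each of the $m$ output ports, and counts photons. Given $x$, the counts $Y=(Y_1,\dots,Y_m)$ are independent, with transition probabilities
\begin{equation}\label{eq:channel}
W_j(y|x)=e^{-\lambda_j}\frac{\lambda_j^y}{y!},\qquad \lambda_j=w_j|u_j^*x+b_j|^2 .
\end{equation}
Here $u_j\in\CC^n$ is a unit vector, $w_j>0$, and $b_j\in\CC$ describes the oscillator. Conservation of energy in the network reads
\begin{equation}\label{eq:frame}
\sum_j w_ju_ju_j^*=I .
\end{equation}
Any finite family $(w_j,u_j,b_j)$ satisfying Eq.~\eqref{eq:frame} is called a \emph{receiver}. It is fixed in advance and does not react to the counts.

The input satisfies $\E\|X\|^2\le n\es$. We denote by $\mathrm C(\es)$ the supremum of $\frac1nI(X;Y)$ over all $n$, all receivers and all inputs, and by $\mathrm C_0(\es)$ the same supremum for direct detection, where every $b_j$ is zero. Rates are in nats per mode.

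For $m=n$ and $b_j=0$ the model reduces to the usual discrete-time Poisson (DTP) channel. Martinez, following his study of the spectral efficiency of direct detection \cite{martinez07}, proved that it supports the rate $\frac12\log(1+\es)$ \cite{martinez08}. He noted the resemblance to the capacity of a real Gaussian channel. This rate is asymptotically tight \cite{lapidoth09}, but the exact capacity is unknown; see \cite{cheraghchi19} for upper bounds. It is natural to ask how far the resemblance goes once the optics in front of the counters may be chosen freely.

Heterodyne detection is a limit of receivers with strong oscillators, and no receiver exceeds the Holevo capacity found by Giovannetti \emph{et al.} \cite{giovannetti04}. Therefore
\begin{equation}\label{eq:known}
\log(1+\es)\le \mathrm C(\es)\le\log(1+\es)+\es\log\Bigl(1+\frac1{\es}\Bigr).
\end{equation}
The gap tends to one nat, and we know of no better upper bound at high energy. At low energy photon counting beats the lower bound by an unbounded factor, and interferometric receivers have been proposed for joint detection in that regime \cite{guha11}.

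The lower bound is known to be tight under Gaussian restrictions. Takeoka and Guha \cite{takeoka14} proved this for Gaussian receivers, which exclude photon counters, when $\es\ge2.58$. Holevo \cite{holevo20} showed that heterodyne detection is the best measurement for a Gaussian input. Rosati, Mari and Giovannetti \cite{rosati17} reduced a class of adaptive interferometric receivers to single-mode ones. They left open the single-mode optimization, as well as the case of ancillary modes coupled to several signal modes, which Eq.~\eqref{eq:frame} allows.

In this paper, we prove that the lower bound in Eq.~\eqref{eq:known} is an equality for all $\es$ above an absolute constant. We also determine the exact order of $\mathrm C(\es)-\mathrm C_0(\es)$ at high energy.

\section{Main Result}

Let $G$ be a circular complex Gaussian variable of variance $\es$. We attach to a receiver the quantity
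\begin{equation}
\cM=\sum_jw_j\,\mu(b_j),\qquad \mu(b)=\E\frac1{1+|G+b|^2}.
\end{equation}

\begin{theorem}\label{thm:1}
There are absolute constants $\varepsilon_0,c>0$ such that, for $\es\ge\varepsilon_0$, every $n$, every receiver and every input with $\E\|X\|^2\le n\es$ satisfy
\begin{equation}\label{eq:converse}
I(X;Y)\le n\log(1+\es)-c\,\cM .
\end{equation}
Consequently $\mathrm C(\es)=\log(1+\es)$ for $\es\ge\varepsilon_0$.
\end{theorem}

\begin{theorem}\label{thm:2}
There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $\es$,
\begin{equation}
c_1\frac{\log\es}{\es}\le\log(1+\es)-\mathrm C_0(\es)\le c_2\frac{\log\es}{\es}.
\end{equation}
\end{theorem}

Above the threshold, then, fixed linear optics and photon counting recover no part of the gap to the Holevo capacity, however many modes are detected jointly. A threshold is necessary, since homodyne detection achieves $\frac12\log(1+4\es)$, which exceeds $\log(1+\es)$ for $\es<2$.

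Theorem~\ref{thm:2} shows that the factor $\frac12$ in the DTP channel can be removed without any phase reference. It has two precedents. Mecozzi and Shtaif \cite{mecozzi18} showed that direct detection loses at most one bit when Gaussian noise precedes the detector and there is no shot noise. Gill and Massar \cite{gill00} showed that measuring copies of a pure state separately is asymptotically as efficient for estimation as measuring them jointly.

The idea behind Theorem~\ref{thm:1} is the following. A counter which sees a large amplitude $r$ acts as a homodyne detector, up to a correction of order $w_j/r^2$. We show that the sum of these corrections is always a loss. A counter which sees almost no light may yield a gain of order $w_j$. If the amplitude is spread over a disc of area $\es$ around the origin, the gain has probability of order $1/\es$, whereas $1/r^2$ averages to $(\log\es)/\es$. The loss therefore prevails.

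The proof starts from the duality bound \cite{lapidoth03} in a variational form \cite{hinton93}. It then expands the likelihood locally, in the spirit of Clarke and Barron \cite{clarke90}, but to the next order and uniformly in the dimension.

\subsection{An Auxiliary Input}

Set $s=1/(1+\es)$ and $t=1-s$. The constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $\es\to\infty$, uniformly in $n$, the receiver and the input. A constant $R\ge8$ will be fixed in Lemma~\ref{lem:local}, and $\es$ is large given $R$. In particular $s\le1/(4R)$ and $\sqrt{\es}\ge4R$. By lower semicontinuity of mutual information, we may quantize $X$ towards the origin and assume that it takes finitely many values.

Eq.~\eqref{eq:frame} gives $w_j\le1$, $\sum_jw_j=n$ and $\sum_jw_j|u_j^*q|^2=\|q\|^2$. For scalars $c_j$ it also gives
\begin{equation}\label{eq:bessel}
\Bigl\|\sum_jw_jc_ju_j\Bigr\|^2\le\sum_jw_j|c_j|^2,\qquad
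\Bigl\|\sum_jw_jc_ju_j\otimes u_j\Bigr\|^2\le\sum_jw_j|c_j|^2 .
\end{equation}
The first follows by duality, and the second from $2|c_jc_k|\le|c_j|^2+|c_k|^2$. We also view $\CC^n$ as a real space with inner product $(q,q')=\re q^*q'$. In the proof of Theorem~\ref{thm:1}, traces and determinants refer to this real space.

Fix an input value $x$; expectations are conditional on $X=x$ unless $X$ appears in them. Write $u_j^*x+b_j=r_je^{i\theta_j}$ with $r_j\ge0$, and put $e_j=e^{i\theta_j}u_j$ and $P_{jk}=e_j^*e_k$. \emph{For a vector $q\in\CC^n$, we write $q_j=e_j^*q$.} Let $\beta_j=1+s|b_j|$. Counter $j$ is \emph{bright}, written $j\in\cB$, if $r_j\ge R\beta_j$, and \emph{dark} otherwise. Define
\begin{equation}
Tq=\sum_{j\in\cB}w_j\bar q_je_j,\quad \tau^2=\tr T^2,\quad S=\sum_{j\in\cB}\frac{w_j}{r_j^2},\quad
\|q\|_\star^2=\sum_{j\in\cB}\frac{w_j|q_j|^2}{r_j^2}\le\frac{\|q\|^2}{R^2}.
\end{equation}
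The operator $T$ is real-symmetric, with $(q,Tq)=\sum_{\cB}w_j\re q_j^2$. Since it is antilinear, its $2n$ eigenvalues come in pairs $\pm\sigma$, and $0\le\sigma\le1$. Errors will be measured by
\begin{equation}
\delta_j^2=\|Te_j\|^2+\|e_j\|_\star^2+r_j^{-2}1\{j\in\cB\}\le3,\qquad
\Delta=\sum_jw_j\delta_j^2=\frac{\tau^2}2+2S .
\end{equation}

For $j\in\cB$, let $N_j=(Y_j-w_jr_j^2)/r_j$. This variable is centered, and its cumulant of order $p\ge2$ is $w_jr_j^{2-p}$. Let $g,g',\eta$ be circular Gaussian vectors, independent of each other and of $Y$, with complex covariances $I$, $I$ and $\sum_{j\notin\cB}w_je_je_j^*$. Put
\begin{equation}
\xi=\sum_{j\in\cB}N_je_j+\eta,\qquad v=\xi+g .
\end{equation}
Then $\E\xi\xi^*=I$, and the real covariance of $\xi$ is $\frac12(I+T)$.

We use the Wick product of Poisson and Gaussian analysis \cite{last17}, in an elementary form. Let $(\nu_\alpha)$ list the $N_j$ and independent real standard Gaussians generating $g,g',\eta$. Set $\nu_\alpha\diamond\nu_\gamma=\nu_\alpha\nu_\gamma$ for $\alpha\ne\gamma$, $N_j\diamond N_j=N_j^2-N_j/r_j-w_j$, and $\nu\diamond\nu=\nu^2-1$ for Gaussian $\nu$, and extend bilinearly. Complex combinations of the $\nu_\alpha$ are \emph{linear forms}, and those of the $\nu_\alpha\diamond\nu_\gamma$ are \emph{quadratic forms}. For linear $f,f'$, let $\partial_jf$ be the coefficient of $N_j$, and $\partial_j(f\diamond f')=f\partial_jf'+f'\partial_jf$.

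The following facts are checked directly on monomials. Quadratic forms are orthogonal to constants and to linear forms, and $ff'-f\diamond f'$ is a constant plus a linear form. Increasing $Y_j$ by one adds $\partial_jF/r_j$ to a linear or quadratic form $F$. Finally,
\begin{equation}\label{eq:wick}
\E[(f_1\diamond f_2)(f_3\diamond f_4)]=\E[f_1f_3]\E[f_2f_4]+\E[f_1f_4]\E[f_2f_3],
\end{equation}
and hence $\E[(N_j\diamond f)F]=w_j\E[f\partial_jF]$ for quadratic $F$.

Define
\begin{align}
Z&=\sum_{j\in\cB}\frac{(w_j\bar v_j-N_j)\diamond\bar v_j}{r_j}e_j, &
Z_0&=\sum_{j\in\cB}\frac{(w_j\bar\xi_j-N_j)\diamond\bar\xi_j}{r_j}e_j,\notag\\
Mq&=\sum_{j\in\cB}\frac{2w_j\bar\xi_j-N_j}{r_j}\bar q_je_j, &
U&=Z_0+\tfrac12M(g+g').
\end{align}
The parts of $Z$ of degrees $0$ and $1$ in $g$ are $Z_0$ and $Mg$. Let $a(\sigma)=1/(t^{-1}+\max\{\sigma,-\frac34\})$, $A=a(T)$ and $B=A^{1/2}$. As $a$ is Lipschitz, takes values in $[\frac13,4]$ and has $a(0)=t$,
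\begin{equation}\label{eq:lip}
\|(A-t)q\|+\|(B-\sqrt t)q\|=O(\|Tq\|).
\end{equation}
Our auxiliary input, which imitates a sample from the posterior for a Gaussian prior, is
\begin{equation}
X'=tx+K,\qquad K=\Lambda+\Theta,\qquad\Lambda=A\xi+Bg,\qquad\Theta=BU .
\end{equation}
Note that $\E K=0$. We write $d=-sx$ and $H=X'-x=d+K$.

Given $(x,Y,\eta)$, the vector $K$ is Gaussian with covariance $\frac12B(I+M+\frac12M^2)B$. The operator $M$ is also symmetric and antilinear. Each pair $\pm\sigma$ of its eigenvalues contributes $1+\sigma^4/4\ge1$ to $\det(I+M+\frac12M^2)$. The differential entropy thus satisfies
\begin{equation}\label{eq:entropy}
\mathsf h(K|Y,X=x)\ge n\log(\pi e)+\log\det B .
\end{equation}

Let $\widetilde W_j(\cdot|x')$ be the Poisson law of mean $w_j\max\{|u_j^*x'+b_j|,\beta_j\}^2$, and put
\begin{equation}
\ell_j=\frac1{w_j}\E\log\frac{W_j(Y_j|x)}{\widetilde W_j(Y_j|X')},\qquad L_j=\E|H_j|^2-\ell_j .
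\end{equation}
Now average over $X$. The entropy of $Y$ is at most $I(X,Y;X')-\sum_j\E\log\widetilde W_j(Y_j|X')$, so
\begin{equation}
I(X;Y)\le\E\sum_jw_j\ell_j(X)+\mathsf h(X')-\mathsf h(K|X,Y).
\end{equation}
Let $\cD$ be the relative entropy of the unconditional law of $X'$ with respect to the circular Gaussian law of covariance $\es I$. It is finite, and $\mathsf h(X')=n\log(\pi\es)+\E\|X'\|^2/\es-\cD$. We insert Eq.~\eqref{eq:entropy} and use $s^2+t^2/\es=s$, $1+1/\es=1/t$ and $s\E\|X\|^2\le nt$, to obtain
\begin{gather}
I(X;Y)\le n\log(1+\es)-\cD+\E\Gamma(X),\label{eq:dual}\\
\Gamma(x)=\frac{\E\|K\|^2}t-\log\det B-\sum_jw_jL_j-n(s-\log t).
\end{gather}

\subsection{Expansion at a Fixed Input}

For $j\in\cB$, let $J_j=\partial_j\Theta_j$. Statements about $J_j$ refer to bright counters only.

\begin{lemma}\label{lem:mom}
For all $q\in\CC^n$ and all $j$:
\begin{enumerate}
\item[(a)] $\E|q^*U|^2+\E|q^*Z|^2=O(\|q\|_\star^2)$.
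\item[(b)] The $L^2$ norms of $\Lambda_j-t\xi_j-\sqrt tg_j$, $\Theta_j$ and $J_j$ are $O(\delta_j)$.
\item[(c)] The $L^p$ norms of $\xi_j,\Lambda_j,\Theta_j$ and $J_j$ are bounded by constants depending only on $p$.
\item[(d)] The mixed moments of order at most four of $K_j$, and of $K_j+J_j/r_j$, are within $O(\delta_j)$ of those of a circular Gaussian variable of variance $t^2+t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $c_k=q^*e_k/r_k$, so that $\sum_{\cB}w_k|c_k|^2=\|q\|_\star^2$. Both $q^*U$ and $q^*Z$ are fixed linear combinations of forms of the two types
\[
F=\sum_{k\in\cB}w_kc_k\,\bar\zeta_k\diamond\bar\zeta'_k,\qquad F=\sum_{k\in\cB}c_kN_k\diamond\bar\zeta_k,\qquad\zeta,\zeta'\in\{\xi,g,g'\}.
\]
By Eq.~\eqref{eq:wick}, $\E|\sum_kf_k\diamond f_k'|^2\le2\sum_{k,l}\E[f_k\bar f_l]\E[f_k'\bar f_l']$. Moreover, $\E\zeta\zeta^*=I$ and $\partial_j\bar\zeta_k\in\{0,P_{jk}\}$. With Eq.~\eqref{eq:bessel} and $\sum_kw_k|P_{jk}P_{lk}|\le1$, we get for both types
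\begin{equation}\label{eq:three}
\|F\|_2=O(\|q\|_\star),\qquad\|\partial_jF\|_2=O(\|q\|_\star+\|q\|/r_j),\qquad|\partial_l\partial_jF|=O(\|q\|).
\end{equation}
This proves (a). The real and imaginary parts of $\Theta_j$ are $(q,U)$ for $q=Be_j$ and $q=B(ie_j)$. By Eq.~\eqref{eq:lip}, these vectors have $\|q\|_\star=O(\delta_j)$, which proves (b) for $\Theta_j$ and $J_j$. The claim on $\Lambda_j$ follows from Eq.~\eqref{eq:lip} in the same way.

For (c) we use the Rosenthal--Burkholder inequality \cite{pinelis94}. It states that martingale differences $D_\alpha$ in a Hilbert space satisfy, for $p\ge2$,
\[
\E\Bigl\|\sum_\alpha D_\alpha\Bigr\|^p\le C_p\E\Bigl(\sum_\alpha\E\bigl[\|D_\alpha\|^2\,\big|\,\text{past}\bigr]\Bigr)^{p/2}+C_p\sum_\alpha\E\|D_\alpha\|^p .
\]
Take $p$ even, let constants depend on $p$, and put $\omega_\alpha=\E\nu_\alpha^2\le1$. The cumulants give $\E|\nu_\alpha|^p=O(\omega_\alpha)$. Hence a linear form $f$ with bounded coefficients and bounded variance has $\E|f|^p=O(\E|f|^2)$. This covers $\xi_j$, $\Lambda_j$ and $J_j$.

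For $\Theta_j$, let $F_{\alpha\gamma}=F_{\gamma\alpha}$ be the coefficient of $\nu_\alpha\diamond\nu_\gamma$, and $\sigma_\alpha^2=\sum_\gamma\omega_\gamma|F_{\alpha\gamma}|^2$. By Eq.~\eqref{eq:three}, $F_{\alpha\gamma}$, $\sigma_\alpha$ and $\sum_\alpha\omega_\alpha\sigma_\alpha^2$ are bounded; for Gaussian indices the last bound implies the others. The off-diagonal part is the martingale $\sum_\gamma\nu_\gamma f_\gamma$, where $f_\gamma=\sum_{\alpha<\gamma}F_{\alpha\gamma}\nu_\alpha$. Here $\sum_\gamma\omega_\gamma\E|f_\gamma|^p=O(\sum_\gamma\omega_\gamma\sigma_\gamma^2)=O(1)$. The vector $(\sqrt{\omega_\gamma}f_\gamma)_\gamma$ has the form $\sum_\alpha\nu_\alpha y_\alpha$ with $\|y_\alpha\|\le\sigma_\alpha$, so its $p$-th moment is bounded too. These two bounds control the martingale.

The diagonal part is a sum of independent terms. With $\lambda=w_kr_k^2$, the variable $r_k^2N_k\diamond N_k=Y_k(Y_k-1)-2\lambda Y_k+\lambda^2$ has $p$-th moment $O(\lambda^2+\lambda^p)$. Thus $\E|\nu_\alpha\diamond\nu_\alpha|^p=O(\omega_\alpha^2)$. As $\sum_\alpha\omega_\alpha^2|F_{\alpha\alpha}|^2=O(1)$, (c) follows.

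By (b), (c) and the Cauchy--Schwarz inequality, it suffices to prove (d) for $t\xi_j+\sqrt tg_j$. Its variance is $t^2+t$, and its square has mean $t^2e_j^*Te_j$. Its mixed cumulants of orders three and four have modulus at most $\sum_{\cB}w_k|P_{jk}|^3/r_k\le\|e_j\|_\star$.
\end{proof}

For $y,b\in\CC$, we say that $b$ \emph{dominates} $y$ if $|b|>4|y|+\sqrt{\es}$. With $\beta=1+s|b|$, define
\begin{equation}
\phi(y,b)=\begin{cases}\sqrt s\,(1+s|y|^2)^2/|b|^2,&\text{if $b$ dominates $y$},\\ s(1+s|y|^2)+\beta^2\,1\{|y+b|<R\beta\},&\text{otherwise},\end{cases}
\end{equation}
and $\phi_j=\phi(u_j^*x,b_j)$. If $b_j$ dominates $u_j^*x$, then $r_j\ge\frac34|b_j|$ and $j$ is bright. Hence dark counters have $\phi_j\ge\beta_j^2$. Since $|d_j|\le sr_j+\beta_j$, bright counters have $|d_j|\le r_j/4$, and in both cases of the definition
\begin{equation}\label{eq:drift}
(|d_j|^2+|d_j|^4)/r_j^2=O(\phi_j),\qquad j\in\cB .
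\end{equation}
For $j\in\cB$ we also put $\psi_j=\re\bigl[d_j^2+2td_j/r_j-\frac23d_j^3/r_j\bigr]$, and $\psi_j=0$ otherwise.

\begin{lemma}\label{lem:local}
There is an absolute choice of $R$ such that, for all large $\es$ and all $x$,
\begin{equation}
\Gamma(x)\le-\frac{\Delta}{72}+\sum_jw_j\psi_j+O\Bigl(\sum_jw_j\phi_j\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Dark counters.} Here $H$ is independent of $Y_j$. With $\varrho=\max\{|r_j+H_j|,\beta_j\}$,
\begin{equation}\label{eq:dark}
-L_j\le\ell_j=\E\Bigl[\varrho^2-r_j^2+r_j^2\log\frac{r_j^2}{\varrho^2}\Bigr]\le C_R\beta_j^2\le C_R\phi_j,
\end{equation}
where $C_R$ depends only on $R$. We used $r_j<R\beta_j\le R\varrho$ and Lemma~\ref{lem:mom}(c).

\emph{Bright counters.} Write $r=r_j$ and $\delta=\delta_j$, so that $1/r\le\min\{\delta,1/R\}$. Increasing $Y_j$ by one turns $H_j$ into
\[
H^+=d_j+\frac{A_{jj}}r+K^+,\qquad K^+=K_j+\frac{J_j}r,\qquad A_{jj}=e_j^*Ae_j=t+O(\delta).
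\]
The Poisson identity $\E[Y_jf(Y_j)]=w_jr^2\E f(Y_j+1)$ gives
\[
L_j=2r^2\E\log\max\Bigl\{\Bigl|1+\frac{H^+}r\Bigr|,\frac{\beta_j}r\Bigr\}-2r\re d_j-\E\bigl(\beta_j^2-|r+H_j|^2\bigr)_+ .
\]
Since $1/r\le\beta_j/r\le\frac12$, for every $z\in\CC$ we have
\[
\log\max\{|1+z|,\beta_j/r\}=\re\bigl(z-\tfrac12z^2+\tfrac13z^3-\tfrac14z^4\bigr)+O\bigl(|z|^5+1\{|z|>\tfrac12\}\log r\bigr).
\]
The events $|H^+|>r/2$ and $|H_j|>r/2$ have probability $O(r^{-6})$, by Lemma~\ref{lem:mom}(c) and $|d_j|\le r/4$. Therefore
\[
L_j=2\re A_{jj}+\re\E\Bigl[-(H^+)^2+\frac{2(H^+)^3}{3r}-\frac{(H^+)^4}{2r^2}\Bigr]+O\Bigl(\frac{1+|d_j|^5}{r^3}\Bigr).
\]
We expand the powers around the mean of $H^+$. By Lemma~\ref{lem:mom}(d), $\E(K^+)^k=O(\delta)$ for $k=2,3,4$. With Eq.~\eqref{eq:drift}, this leaves
\begin{equation}\label{eq:Lj}
L_j=2\re A_{jj}-\psi_j-\frac1{r^2}-\re\E(K^+)^2+\frac2{3r}\re\E(K^+)^3+O\Bigl(\frac{\delta^2}R+\delta\sqrt{\phi_j}+\phi_j\Bigr).
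\end{equation}

The two remaining moments are
\begin{align}
\E(K^+)^2&=\E\Lambda_j^2+\E\Theta_j^2+\frac2r\E[v_jJ_j]+O(\delta^2/R),\label{eq:m2}\\
\E(K^+)^3&=\E\xi_j^3+3\E[v_j^2\Theta_j]+O(\delta^{3/2}+\delta/R).\label{eq:m3}
\end{align}
Eq.~\eqref{eq:m2} follows from orthogonality and $\|\Lambda_j-v_j\|_2=O(\delta+s)$. For Eq.~\eqref{eq:m3}, expand in powers of $K^+-\Lambda_j$. The terms of degree two and three are $O(\delta^{3/2})$, by H\"older's inequality and Lemma~\ref{lem:mom}(b,c). In the term of degree one, $\E[\Lambda_j^2J_j]/r=O(\delta^2)$, and $\E[(\Lambda_j^2-v_j^2)\Theta_j]=O((\delta+s)\delta)$ by Eq.~\eqref{eq:wick}. Lastly, Lemma~\ref{lem:mom}(b) and the Cauchy--Schwarz inequality give
\[
\E\Lambda_j^3=\sum_{k\in\cB}\frac{w_k}{r_k}(\partial_k\Lambda_j)^3=t^3\E\xi_j^3+O(\delta/R),
\]
and the factor $t^3$ may be dropped because $\E\xi_j^3=O(\delta)$. After division by $r$, the error in Eq.~\eqref{eq:m3} is $O(R^{-1/2}\delta^2)$.

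\emph{Summation.} We have $\sum_{\cB}w_j\re A_{jj}=\E(\xi,A\xi)-\E(\eta,A\eta)$, and $\E(\eta,A\eta)\le4\sum_{j\notin\cB}w_j$. By Eq.~\eqref{eq:wick},
\[
\sum_{j\in\cB}\frac{w_j}{r_j}\re\E[v_j^2\Theta_j-v_jJ_j]=\E(Z,\Theta).
\]
We also define the real number
\[
V=\sum_{j\in\cB}\frac{w_j}{r_j}\E\xi_j^3=\sum_{j,k\in\cB}\frac{w_jw_k}{r_jr_k}P_{jk}^3 .
\]
Summing Eqs.~\eqref{eq:dark}--\eqref{eq:m3} and enlarging $C_R$, we obtain
\begin{equation}\label{eq:sum}
\Gamma(x)\le\Gamma_1+\Gamma_2+\sum_jw_j\psi_j+O(R^{-1/2}\Delta)+C_R\sum_jw_j\phi_j,
\end{equation}
where
\begin{align*}
\Gamma_1&=\E\bigl(\Lambda,(t^{-1}+T)\Lambda\bigr)-2\E(\xi,A\xi)-\log\det B-n(s-\log t),\\
\Gamma_2&=S-\tfrac23V+\E\bigl(\Theta,(t^{-1}+T)\Theta\bigr)-2\E(Z,\Theta).
\end{align*}

\emph{The term $\Gamma_1$.} It is the sum of $f(\sigma)-f(0)$ over the eigenvalues of $T$, where, with $a=a(\sigma)$ and $p=t^{-1}+\sigma$,
\[
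f(\sigma)=\tfrac12p\bigl(a^2(1+\sigma)+a\bigr)-a(1+\sigma)-\tfrac12\log a .
\]
For $\sigma\ge-\frac34$ this equals $1/(2\es p)+\frac12\log p$, whose second derivative is at most $-\frac1{36}$ when $\es\ge16$. Thus $f(\sigma)+f(-\sigma)-2f(0)\le-\sigma^2/36$ on $[0,\frac34]$. On $[\frac34,1]$, put $y=4(1-\sigma)\in[0,1]$. As $\es\to\infty$, the same expression converges uniformly to $\frac12\log\frac{1+\sigma}4+\frac12(y^2-y)\le-\frac12\log2$. Hence $\Gamma_1\le-\tau^2/72$ for large $\es$.

\emph{The term $\Gamma_2$.} Lemma~\ref{lem:mom}(a), summed over an eigenbasis of $T$, gives $\E\|U\|^2+\E\|Z\|^2=O(S)$ and $\E\|TU\|^2=O(\tau^2/R^2)$. By Eq.~\eqref{eq:lip},
\[
\Gamma_2=S-\tfrac23V+\E\|U\|^2-2\E(Z,U)+O(\Delta/R).
\]
Terms of different degrees in $g$ or $g'$ are orthogonal, so
\[
\E(Z,U)=\E\|U\|^2=\E\|Z_0\|^2+\tfrac12\E\|Mg\|^2 .
\]
Both norms can be computed exactly. Let $f_j=w_j\bar\xi_j-N_j$. From $\E[\xi_j\bar\xi_k]=P_{jk}$ and $\E[\xi_jN_k]=w_kP_{jk}$ we get
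\[
\E[\xi_jf_k]=0,\qquad\E[\bar f_jf_k]=w_j1\{j=k\}-w_jw_kP_{jk}.
\]
Eq.~\eqref{eq:wick} now gives $\E\|Z_0\|^2=S-V$, and in particular $V\le S$. The same relations show that the variables $f_j+w_j\bar\xi_j$ are orthogonal with variances $w_j$, so $\E\|Mg\|^2=S$. Therefore
\begin{equation}
\Gamma_2=-\tfrac12S+\tfrac13V+O(\Delta/R)\le-\tfrac16S+O(\Delta/R).
\end{equation}
Since $\tau^2/72+S/6\ge\Delta/36$, a large enough $R$ in Eq.~\eqref{eq:sum} completes the proof.
\end{proof}

\subsection{Averaging over the Input}

From now on $R$ is fixed and expectations are unconditional. Jensen's inequality gives the first of the bounds
\begin{equation}\label{eq:mu}
\mu(b)\ge\frac1{1+\es+|b|^2},\qquad\mu(b)\ge e^{-|b|^2/\es}\mu(0),\qquad\mu(0)\ge\frac{\log(1+\es)}{e\,\es}.
\end{equation}
The second follows by averaging the density of $G+b$ at opposite points, and the third by restricting to $|G|^2\le\es$. Together they show that, for each fixed $c>0$, we have $se^{-c|b|^2/\es}=o(\mu(b))$ uniformly in $b$.

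The geometric Brascamp--Lieb inequality \cite{barthe98} states the following. If orthogonal projections $\Pi_j$ of a Euclidean space satisfy $\sum_jw_j\Pi_j=I$, and $\mathbf G$ is a centered isotropic Gaussian vector, then $\E\prod_jF_j(\Pi_j\mathbf G)^{w_j}\le\prod_j(\E F_j(\Pi_j\mathbf G))^{w_j}$ for all $F_j\ge0$. We combine it, as in \cite{carlen09}, with the inequality
\begin{equation}\label{eq:dv}
\E F(X')\le\cD+\log\E e^{F(\mathbf G)},
\end{equation}
in which $\mathbf G$ has complex covariance $\es I$. For functions $f_j$ bounded below, this yields
\begin{equation}\label{eq:bl}
\sum_jw_j\E f_j(u_j^*X')\le\cD+\sum_jw_j\log\E e^{f_j(G)} .
\end{equation}
Call a family of such functions $(f_b)_{b\in\CC}$ \emph{negligible} if, for every fixed $\theta>0$, $\E e^{\theta f_b(G)}\le1+o(\mu(b))$ uniformly in $b$. Applying Eq.~\eqref{eq:bl} to $\theta f_{b_j}$ with $\theta$ arbitrarily large, we see that a negligible family satisfies
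\begin{equation}\label{eq:negl}
\sum_jw_j\E f_{b_j}(u_j^*X')\le o(1)(\cD+\cM).
\end{equation}

\begin{lemma}\label{lem:phi}
The quantity $\Phi=\sum_jw_j\E\phi_j$ is $o(1)(\cD+\cM)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mom}(c), there is a constant $k_0$ such that, given $X$, we have $|u_j^*X'-tu_j^*X|\le k_0$ with probability at least $\frac12$. If $|z-ty|\le k_0$, then $\phi(y,b)$ is at most a constant times the sum of
\begin{align*}
f_b^{(1)}(z)&=\sqrt s\,(1+s|z|^2)\min\{1,(1+s|z|^2)/|b|^2\}\,1\{|b|^2>\es\},\\
f_b^{(2)}(z)&=s(1+s|z|^2)\,1\{|b|\le5|z|+2\sqrt{\es}\},\\
f_b^{(3)}(z)&=\beta^2\,1\{|z+tb|\le(R+k_0)\beta\}.
\end{align*}
It suffices to show that these families are negligible. We use $e^{\theta f}\le1+\theta fe^{\theta f}$ and let constants depend on $\theta$.

For the first family $\E[fe^{\theta f}]=O(\sqrt s/|b|^2)$, which is $o(\mu(b))$ for $|b|^2>\es$. For the second, the Gaussian tail gives $O(se^{-c|b|^2/\es})$ with some $c>0$. On the disc in the third family $|z|\ge|b|/2-O(1)$, so the disc has probability $O(s\beta^2e^{-|b|^2/(8\es)})$. Since $\beta^2\le2+2s|b|^2/\es$, we again get $O(se^{-c|b|^2/\es})$.
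\end{proof}

For a strong oscillator, $\psi_j$ is too large to be bounded in absolute value. It is small on average because of cancellation in the phase.

\begin{lemma}\label{lem:psi}
$\sum_jw_j\E\psi_j\le o(1)(\cD+\cM+\E\Delta)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:phi} and the Cauchy--Schwarz inequality, terms of size $O(\phi_j+\delta_j\sqrt{\phi_j})$ may be discarded. Write $y=u_j^*X$ and $b=b_j$. If $b$ does not dominate $y$, then $|d_j|^2\le\phi_j$ and $\psi_j$ itself may be discarded. So only the counters with $|b|^2>\es$ matter; we call them \emph{strong}.

Fix a smooth radial function $\chi$, equal to $1$ for $|\zeta|\le\frac14$ and to $0$ for $|\zeta|\ge\frac12$, and put
\[
F_1(\zeta)=\chi(\zeta)\re\Bigl[\zeta^2\frac{\bar\zeta-\zeta}{1+\zeta}+\frac{2s}3\zeta^3\frac{1+\bar\zeta}{(1+\zeta)^2}\Bigr],\qquad F_2(\zeta)=-2t\chi(\zeta)\re\frac\zeta{1+\zeta}.
\]
For a strong counter, with $\zeta=y/b$,
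\begin{equation}\label{eq:psi}
\psi_j=s^2\re\bigl[(\bar b/b)y^2\bigr]+s^2|b|^2F_1(\zeta)+sF_2(\zeta)+O\bigl(\phi_j+\delta_j\sqrt{\phi_j}\bigr).
\end{equation}
Indeed, if $b$ dominates $y$, substituting $d_j=-sy\,\overline{(y+b)}/|y+b|$ shows that this holds with no error. Otherwise every term is of the size of the error.

The functions $F_1,F_2$ have bounded derivatives of each order, and $F_1$ vanishes to third order at $0$. Their expansions contain only radial multiples of $\re(\zeta^k\bar\zeta^l)$ with $k>l$. They therefore have mean zero on every circle centered at $0$, and so does the Laplacian $\nabla^2F_1$. Let
\[
F_3=F_2-\frac{s(1+t)}{4t}\nabla^2F_1,\qquad f_b(z)=s^2|b|^2F_1\Bigl(\frac z{tb}\Bigr)+sF_3\Bigl(\frac z{tb}\Bigr),
\]
with $f_b=0$ for $|b|^2\le\es$. We have $u_j^*X'/(tb)=\zeta+u_j^*K/(tb)$. Expand $F_1$ to third order and $F_3$ to first order around $\zeta$. By Lemma~\ref{lem:mom}(d) the Laplacian terms cancel, and
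\[
\E[f_b(u_j^*X')\,|\,X]=s^2|b|^2F_1(\zeta)+sF_2(\zeta)+O\Bigl(\delta_j\frac{s^2(1+|y|)}{|b|}+\frac s{|b|^2}\Bigr).
\]
The error is again $O(\phi_j+\delta_j\sqrt{\phi_j})$. Now $\E f_b(G)=0$, and $f_b(z)$ is both $O((s|z|+s^2|z|^3)/|b|)$ and $O(s+s^2|z|^2)$. Hence, for fixed $\theta$,
\[
\E e^{\theta f_b(G)}\le1+\theta^2\E\bigl[f_b(G)^2e^{\theta|f_b(G)|}\bigr]=1+O(\theta^2s/|b|^2).
\]
The family is negligible, and Eq.~\eqref{eq:negl} disposes of the two middle terms of Eq.~\eqref{eq:psi}.

The first terms add up to $s^2(X,T_0X)$, where $T_0$ is the symmetric operator with
\[
(q,T_0q)=\sum_{j\text{ strong}}w_j\re\bigl[(\bar b_j/b_j)(u_j^*q)^2\bigr].
\]
It does not depend on $X$, has zero trace, and has norm at most $1$. Let $\tau_0^2=\tr T_0^2$. The operator $T$ has the same form, with coefficients $e^{-2i\theta_j}1\{j\in\cB\}$. The coefficients of $T$ and $T_0$ differ by $O(|y|/|b|)$ if $b$ dominates $y$, and by at most $2$ otherwise. Eq.~\eqref{eq:bessel} thus gives $s^{3/2}\tr(T-T_0)^2=O(\sum_jw_j\phi_j)$, so that
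\begin{equation}\label{eq:tau0}
s^{3/2}\tau_0^2=O(s^{3/2}\E\Delta+\Phi).
\end{equation}

Given $X$, the covariance $\frac12(A^2(I+T)+A)$ of $\Lambda$ is within $O(\tau)$ of a multiple of $I$ in Hilbert--Schmidt norm, and $\|\Theta\|^2$ has mean $O(S)$. It follows that
\[
t^2\E(X,T_0X)=\E(X',T_0X')+O(\tau_0^2+\E\Delta).
\]
Finally, Eq.~\eqref{eq:dv} gives
\[
\frac{\sqrt s}{\es}\E(X',T_0X')\le\cD-\tfrac12\log\det(I-\sqrt s\,T_0)\le\cD+s\tau_0^2 .
\]
Therefore $s^2\E(X,T_0X)\le O(\sqrt s\,\cD+s^{3/2}\tau_0^2+s^2\E\Delta)$. Eq.~\eqref{eq:tau0} and Lemma~\ref{lem:phi} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Apply Eq.~\eqref{eq:bl} to $f_j(z)=-1/(1+|z+b_j|^2)$. As $\log\E e^{f_j(G)}\le-\mu(b_j)/2$,
\[
\frac{\cM}2\le\cD+\sum_jw_j\E\frac1{1+|r_j+H_j|^2}\le\cD+O(\E S)+\Phi .
\]
Here a bright counter contributes $O(r_j^{-2})$, by Chebyshev's inequality, and a dark one at most $1\le\phi_j$. With Lemma~\ref{lem:phi}, we get $\cM=O(\cD+\E\Delta)$ for large $\es$. Eq.~\eqref{eq:dual} and Lemmas~\ref{lem:local}--\ref{lem:psi} now give
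\[
I(X;Y)\le n\log(1+\es)-\bigl(\tfrac1{72}-o(1)\bigr)(\cD+\E\Delta),
\]
which proves Eq.~\eqref{eq:converse}.

For achievability take $n=1$, $X=G$, $w_1=w_2=\frac12$, $u_1=u_2=1$, $b_1=b$ and $b_2=ib$ with $b>0$. As $b\to\infty$, the variables $(Y_j-b^2/2)/b$ converge in law, jointly with $X$, to the real and imaginary parts of $X$ plus independent Gaussian noises of variance $\frac12$. Lower semicontinuity gives $\mathrm C(\es)\ge\log(1+\es)$.
\end{proof}

\subsection{Direct Detection}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
When all $b_j$ vanish, $\cM=n\mu(0)$, and the first inequality follows from Eqs.~\eqref{eq:converse} and \eqref{eq:mu}.

For the second, choose $n\ge3$ such that $p=n-2$ satisfies $p\ge\es\log n$. Send $X=\sqrt{p\varepsilon}\,\Psi$, where $\varepsilon\le\es$ and $\Psi$ has the uniform law $du$ on the unit sphere of $\CC^n$. The total count is Poisson of mean $p\varepsilon$ and independent of $\Psi$. Given $\Psi$, each photon independently reaches counter $j$ with probability $w_j|u_j^*\Psi|^2$.

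Take independent uniform unit vectors $v_1,\dots,v_m$ and put $\sqrt{w_j}u_j=(\sum_kv_kv_k^*)^{-1/2}v_j$. This is a receiver. As $m\to\infty$, the measure with mass $w_j$ at $u_j$ almost surely converges weakly to $n\,du$. By lower semicontinuity, we may therefore assume that each photon reports a vector $u$ with law $n|u^*\Psi|^2du$. Let $Y^\varepsilon$ be the list of reports and $I_0(\varepsilon)=I(\Psi;Y^\varepsilon)/p$. It suffices to prove that $I_0(\es)\ge\log\es-O(\es^{-1}\log\es)$.

We need two estimates for a law $P$ on the sphere. Let $\rho=\E_P\Psi\Psi^*$ have largest eigenvalue $1-\delta$, with unit eigenvector $q$. Under the uniform law, $z=1-|q^*\Psi|^2$ has density $(n-1)z^{p}$ on $[0,1]$. The variational inequality for relative entropy, applied to $-p\log z$, and Jensen's inequality give
\begin{equation}\label{eq:rd}
\frac1pD(P\|du)\ge\log\frac1\delta-\frac{\log n}p\ge\log\frac1\delta-\frac1{\es}.
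\end{equation}

Next, the information that one photon carries about $\Psi\sim P$ is the subentropy $Q$ of $\rho$ \cite{jozsa94},
\[
Q=n\int\Bigl(\E_P\bigl[|u^*\Psi|^2\log|u^*\Psi|^2\bigr]-u^*\rho u\log u^*\rho u\Bigr)du=\int_0^\infty\Bigl(\frac1{1+z}-\frac1{\det(I+z\rho)}\Bigr)\frac{dz}{z^2},
\]
where the determinant is now complex. To obtain the second form (cf.~\cite{jozsa15}), use homogeneity to replace $n\,du$ by the standard complex Gaussian law, and insert $a\log a=\int_0^\infty(e^{-az}-1+a(1-e^{-z}))z^{-2}dz$. The coefficient of $z^2$ in the determinant is $\frac12(1-\tr\rho^2)\ge y$, where $y=\max\{\delta/2,\delta(1-\delta)\}$. Hence
\[
Q\ge\int_0^\infty\frac{y\,dz}{(1+z)^2(1+yz)}\ge\max\Bigl\{\frac y2,\ y-\frac{y^2\log(1/y)}{1-y}\Bigr\}.
\]
In particular, $Q\ge\delta/4$ and $Q\ge\delta-O(\delta^2\log(2/\delta))$. It follows that, for $a\ge20$ and $0\le\delta_0\le1/a$,
\begin{equation}\label{eq:tangent}
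\log\frac1{\delta+\delta_0}+aQ\ge\log a+1-a\delta_0-O\Bigl(\frac{\log a}a\Bigr).
\end{equation}
For $a\delta\le20$, use the second bound on $Q$ and $\log z\le z-1$ at $z=a(\delta+\delta_0)$. For $a\delta>20$, use the first bound and $a\delta/4-\log(1+a\delta)\ge1$.

Fix $\varepsilon\in[40,\es]$. Given $\Psi$, draw $\Xi$ uniformly from the unit vectors with $|\Xi^*\Psi|^2\ge1-1/\varepsilon$, independently of the photons. Then $\Xi$ is uniform on the sphere and $I(\Psi;\Xi)=(n-1)\log\varepsilon$. Let $I_1(\gamma)=I(\Psi;\Xi,Y^\gamma)/p$ for $0\le\gamma\le\varepsilon$. Differentiating the Poisson weights shows that $I_1'(\gamma)$ is the mean of $Q$ at the posterior of $\Psi$ given $(\Xi,Y^\gamma)$. Eqs.~\eqref{eq:rd} and \eqref{eq:tangent}, with $a=\varepsilon+\gamma$ and $\delta_0=0$, give
\[
\frac d{d\gamma}\bigl((\varepsilon+\gamma)I_1(\gamma)\bigr)\ge\log(\varepsilon+\gamma)+1-O(\varepsilon^{-1}\log\varepsilon).
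\]
Integrating over $[0,\varepsilon]$, we find
\begin{equation}\label{eq:genie}
\frac1pI(\Psi;Y^\varepsilon|\Xi)=I_1(\varepsilon)-I_1(0)\ge\log2-O(\varepsilon^{-1}\log\varepsilon).
\end{equation}

Now let $\rho$, $\delta$ and $Q$ refer to the posterior of $\Psi$ given $Y^\varepsilon$ alone, so that $I_0'(\varepsilon)=\E Q$. By symmetry, $\E[\Xi\Xi^*|Y^\varepsilon]\succeq(1-1/\varepsilon)\rho$. Eq.~\eqref{eq:rd}, applied to the posterior of $\Xi$, then gives
\[
\frac1pI(\Xi;Y^\varepsilon)\ge\E\log\frac1{\delta+1/\varepsilon}-\frac1{\es}.
\]
The left sides of this inequality and of Eq.~\eqref{eq:genie} add up to $I_0(\varepsilon)$. By Eq.~\eqref{eq:tangent} with $a=\varepsilon/2$ and $\delta_0=1/\varepsilon$,
\[
I_0(\varepsilon)+\frac\varepsilon2I_0'(\varepsilon)\ge\log\varepsilon+\frac12-O(\varepsilon^{-1}\log\varepsilon).
\]
Equivalently, $(\varepsilon^2I_0)'\ge(\varepsilon^2\log\varepsilon)'-O(\log\varepsilon)$. Integration from $40$ to $\es$ completes the proof.
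\end{proof}

Martinez \cite{martinez08} raised the question of Poisson or geometric noise added to the counts. For the receivers considered here, the formula $\mathrm C(\es)=\log(1+\es)$, $\es\ge\varepsilon_0$, is unchanged when each count is perturbed by independent noise of any fixed law. The converse follows by data processing, and in the achievability proof the noise vanishes on division by $b$.

Our proof gives a very large value of $\varepsilon_0$, which we have not evaluated, and the smallest valid threshold remains to be found. The theorems do not cover receivers that adapt to earlier counts \cite{chung17}, nor those that squeeze the light before counting. In both cases the counts no longer follow Eq.~\eqref{eq:channel}, and a different auxiliary input would be needed.

\end{document}
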